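# A Short Proof of the Regret and Query Bounds for Selective Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Dekel, Gentile and Sridharan (2012) that bounds the regret and the number of queries of their selective sampler against an adaptive adversary. On each round the algorithm moves along a single line, so its progress can be computed with scalars. One inequality for that progress, summed over time, yields both bounds. The proof is self-contained and applies to the unmodified algorithm. It also reduces the numerator of the regret bound from $2+8\log|A_T|+144\log(T/\delta)$ to $2+2\log|A_T|+8\log(1/\delta)$. We then recover the two multiple-teacher theorems of the same paper by one common argument.

**Keywords:** online learning, selective sampling, regret, label complexity

## 1. Introduction

A learner who pays for labels should buy only those it needs. In *selective sampling*, an adversary reveals instances one at a time. The learner guesses the binary label of each instance and then decides whether to ask a noisy *teacher* for it. Every guess counts towards the learner's regret, whether or not the label was bought.

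Dekel, Gentile and Sridharan (2012), henceforth DGS, showed that an efficient algorithm can keep both the regret and the number of queries small under linear label noise, even if the adversary reacts to the past. This is their Theorem 2. Its proof takes nine lemmas, which rest on Bregman projections, a square-loss regret analysis, and a Freedman-type martingale inequality.

In Section 2 we prove the theorem from one scalar inequality and one standard exponential tail bound, whose short proof is in Appendix A. The idea is to measure each update from a slightly shrunken version of the algorithm's margin. Shrinking preserves signs, so it does not affect classification, and it makes the effect of an update a difference of two squares that nearly cancel. Section 3 treats multiple teachers and is not needed for the main theorem.

### 1.1 Related Work in the Single Teacher Setting

Our ingredients have well-known sources. The potential function is the one that DGS take from Azoury and Warmuth (2001). Identity (3) below is a form of the energy conservation relation of adaptive filtering (see Sayed et al., 2003). For plain ridge regression, the shrunken margin is the forecast of Vovk (2001) and Azoury and Warmuth (2001), which Cesa-Bianchi et al. (2009) used for selective sampling.

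Combining a pathwise inequality with an exponential supermartingale is also an established way to obtain confidence sets; see Abbasi-Yadkori et al. (2012), Zhang et al. (2025) and Chen et al. (2026, Section 5). Our contribution is the short route through these ideas to the DGS theorem. Section 2.4 compares it with the other routes.

### 1.2 Related Work in the Multiple Teacher Setting

The model, the two algorithms and the hardness measures of Section 3 are due to DGS, as is the idea of comparing estimated and true sets of confident teachers. Sekhari et al. (2023) study multiple experts with general function classes, using different algorithms.

## 2. The Single Teacher Case

Sections 2.1 and 2.2 recall the model and the algorithm. Section 2.3 contains the theorem and its proof.

### 2.1 Preliminaries and Notation

On round $t$ the adversary chooses $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$, possibly depending on the entire past. Let $\mathcal F_t$ be generated by $\mathbf x_1,\dots,\mathbf x_t$ and $y_1,\dots,y_{t-1}$, and write $P_t=P(\cdot\mid\mathcal F_t)$. The label $y_t\in\{-1,+1\}$ has conditional mean $\Delta_t=\mathbf u^\top\mathbf x_t$, where $\mathbf u$ is fixed and unknown and $\|\mathbf u\|\le1$.

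The learner predicts $\hat y_t\in\{-1,+1\}$, and $Z_t\in\{0,1\}$ indicates whether it queries $y_t$. We set $\operatorname{sgn}(0)=1$ and define

$$
R_T=\sum_{t=1}^T\Big(P_t(y_t\ne\hat y_t)-P_t(y_t\ne\operatorname{sgn}\Delta_t)\Big),\qquad
N_T=\sum_{t=1}^TZ_t,\qquad
T_\varepsilon=\sum_{t=1}^T\mathbf 1\{|\Delta_t|\le\varepsilon\}.
$$

Thus round $t$ adds $|\Delta_t|$ to the regret if $\hat y_t\ne\operatorname{sgn}\Delta_t$, and nothing otherwise.

DGS write the two error events as $y_t\hat\Delta_t<0$ and $y_t\Delta_t<0$, where $\hat\Delta_t$ is the learner's margin. The definitions differ only at ties. Ours also charges the learner when $\hat\Delta_t=0$. It assigns zero regret when $\Delta_t=0$, as their Lemma 3 implicitly does.

### 2.2 Algorithm

The following is the algorithm of DGS, with names given to three intermediate quantities, $s_t$, $\beta_t$ and $p_t$.

> **Algorithm 1: Selective Sampler**, with confidence parameter $\delta\in(0,1]$
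>
> Start from $\mathbf w_0=\mathbf 0$ and $A_0=I$. On round $t=1,2,\dots$:
>
> 1. Receive $\mathbf x_t$, set $\hat\Delta_t=\mathbf w_{t-1}^\top\mathbf x_t$, and predict $\hat y_t=\operatorname{sgn}\hat\Delta_t$.
> 2. Set $\theta_t=\sqrt{s_t\beta_t}$ and $Z_t=\mathbf 1\{|\hat\Delta_t|\le\theta_t\}$, where
> $$s_t=\mathbf x_t^\top A_{t-1}^{-1}\mathbf x_t,\qquad \beta_t=1+4\sum_{i<t}r_i+36\log(t/\delta).$$
> 3. Let $p_t$ be $\hat\Delta_t$ clipped to $[-1,1]$.
> 4. If $Z_t=0$, set $\mathbf w_t=\mathbf w_{t-1}$, $A_t=A_{t-1}$ and $r_t=0$.
> 5. If $Z_t=1$, query $y_t$ and set, reading $0/0$ as $0$,
> $$A_t=A_{t-1}+\mathbf x_t\mathbf x_t^\top,\qquad r_t=\mathbf x_t^\top A_t^{-1}\mathbf x_t,$$
> $$\mathbf w'_{t-1}=\mathbf w_{t-1}+\frac{p_t-\hat\Delta_t}{s_t}A_{t-1}^{-1}\mathbf x_t,\qquad \mathbf w_t=A_t^{-1}\big(A_{t-1}\mathbf w'_{t-1}+y_t\mathbf x_t\big).$$

On a query round we have $\mathbf x_t^\top\mathbf w'_{t-1}=p_t$. Also, the matrix $A_tA_{t-1}^{-1}=I+\mathbf x_t\mathbf x_t^\top A_{t-1}^{-1}$ maps $\mathbf x_t$ to $(1+s_t)\mathbf x_t$, so

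$$
A_t^{-1}\mathbf x_t=\frac{A_{t-1}^{-1}\mathbf x_t}{1+s_t},\qquad r_t=\frac{s_t}{1+s_t}. \tag{1}
$$

The same matrix has determinant $1+s_t$. Since $A_{t-1}\succeq I$, we have $0\le s_t\le1$, and hence $s_t/2\le r_t\le\log(1+s_t)$. Writing $|A|$ for the determinant and summing over the query rounds gives

$$
\frac12\sum_{t=1}^TZ_ts_t\;\le\;\sum_{t=1}^Tr_t\;\le\;\log|A_T|. \tag{2}
$$

### 2.3 Analysis

Two things must be shown. The vector $\mathbf w_t$ must stay close to $\mathbf u$, so that skipping a label is safe, and the errors on query rounds must have a small sum of squares. These will be the two terms on the left of a single inequality, (4).

**Theorem 1** *Run Algorithm 1 with $\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all $T\ge1$ and all $\varepsilon>0$,*

$$
R_T\le\varepsilon T_\varepsilon+\frac{2+2\log|A_T|+8\log(1/\delta)}{\varepsilon},
$$

$$
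N_T\le T_\varepsilon+\frac{8\log|A_T|\,\big(1+4\log|A_T|+36\log(T/\delta)\big)}{\varepsilon^2}.
$$

This contains Theorem 2 of DGS. For $T\ge3$, our first numerator is at most their $2+8\log|A_T|+144\log(T/\delta)$, and our second is $O(\log|A_T|\log(T/\delta)+\log^2|A_T|)$. Since $A_T\preceq(1+T)I$, these are in turn $O(d\log T+\log(T/\delta))$ and $O(d^2\log^2(T/\delta))$. Taking the infimum over $\varepsilon$ gives each of their bounds.

For the proof, define the potential, the shrunken margin, and the error of that margin by

$$
\Phi_t=(\mathbf w_t-\mathbf u)^\top A_t(\mathbf w_t-\mathbf u),\qquad q_t=\frac{p_t}{1+s_t},\qquad c_t=Z_t\,(q_t-\Delta_t).
$$

**Lemma 2** *On every round, $\;\Phi_t-\Phi_{t-1}\le r_t+2c_t(y_t-\Delta_t)-c_t^2$.*

**Proof** Both sides vanish if $Z_t=0$ or $\mathbf x_t=\mathbf 0$. Assume otherwise, and drop the index $t$ from $\mathbf x_t$ and the scalars. Substituting $A_{t-1}=A_t-\mathbf x\mathbf x^\top$ into the update gives $\mathbf w_t=\mathbf w'_{t-1}+(y-p)A_t^{-1}\mathbf x$. By (1), the whole step, clipping included, therefore has the form $\mathbf w_t=\mathbf w_{t-1}+\kappa A_{t-1}^{-1}\mathbf x$ for a scalar $\kappa$.

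Let $a=(\mathbf w_{t-1}-\mathbf u)^\top\mathbf x$ and $b=(\mathbf w_t-\mathbf u)^\top\mathbf x=a+\kappa s$ be the errors before and after the step. Expanding $\Phi_t$ and using $1/r=1/s+1$,

$$
\Phi_t-\Phi_{t-1}=2\kappa a+\kappa^2s+b^2=\frac{b^2-a^2}{s}+b^2=\frac{b^2}{r}-\frac{a^2}{s}. \tag{3}
$$

Since $q=(1-r)p$, we have $b=p+r(y-p)-\Delta=c+ry$. Since $\Delta\in[-1,1]$, clipping cannot move $\hat\Delta$ away from $\Delta$, so $|a|\ge|p-\Delta|=|c+sq|$. Hence, using $y^2=1$ and $q=\Delta+c$,

$$
\Phi_t-\Phi_{t-1}\le\frac{(c+ry)^2}{r}-\frac{(c+sq)^2}{s}=c^2+2c(y-q)+r-sq^2\le r+2c(y-\Delta)-c^2. \qquad\blacksquare
$$

**Proof of Theorem 1** The number $c_t$ is determined before $y_t$ is drawn. So the Hoeffding–Ville bound (Lemma 5 with $\lambda_t=c_t/2$) shows that, with probability at least $1-\delta$, for all $T$,

$$
\sum_{t=1}^T2c_t(y_t-\Delta_t)\le\frac12\sum_{t=1}^Tc_t^2+4\log(1/\delta).
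$$

We work on this event. Summing Lemma 2, with $\Phi_0=\|\mathbf u\|^2\le1$, gives for all $T\ge0$

$$
\Phi_T+\frac12\sum_{t=1}^Tc_t^2\;\le\;1+\sum_{t=1}^Tr_t+4\log(1/\delta). \tag{4}
$$

In particular $\Phi_{t-1}\le\beta_t$, and by Cauchy–Schwarz,

$$
|\hat\Delta_t-\Delta_t|\le\sqrt{s_t\Phi_{t-1}}\le\theta_t\qquad\text{for all }t\ge1. \tag{5}
$$

*Regret.* Suppose $\hat y_t\ne\operatorname{sgn}\Delta_t$, so that $\hat\Delta_t\Delta_t\le0$. Then $|\hat\Delta_t|\le|\hat\Delta_t-\Delta_t|\le\theta_t$, and the label is queried. Since $q_t$ has the sign of $\hat\Delta_t$, we get $|\Delta_t|\le|c_t|$. The regret $|\Delta_t|$ of this round is thus at most $\varepsilon\mathbf 1\{|\Delta_t|\le\varepsilon\}+c_t^2/\varepsilon$. Hence $R_T\le\varepsilon T_\varepsilon+\varepsilon^{-1}\sum_{t\le T}c_t^2$, and (4) and (2) give the first bound.

*Queries.* If $Z_t=1$, then $|\Delta_t|\le2\theta_t$ by (5). Hence $Z_t\le\mathbf 1\{|\Delta_t|\le\varepsilon\}+4Z_t\theta_t^2/\varepsilon^2$. Summing gives the second bound, because by (2),

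$$
\sum_{t=1}^TZ_t\theta_t^2\le\beta_T\sum_{t=1}^TZ_ts_t\le2\log|A_T|\,\big(1+4\log|A_T|+36\log(T/\delta)\big). \qquad\blacksquare \tag{6}
$$

**Remark 3** *The proof never uses $|p_t|\le1$. It needs only that $p_t$ has the sign of $\hat\Delta_t$ and is no farther from $\Delta_t$. So Theorem 1 also holds with $p_t=\hat\Delta_t$, that is, for plain ridge regression with no projection. Likewise, (4) shows that $\beta_t$ may be lowered to $1+\sum_{i<t}r_i+4\log(1/\delta)$. The dimension plays no role in the proof, which remains valid in a Hilbert space with $|A_T|$ read as $\det(I+G)$, where $G$ is the Gram matrix of the queried instances.*

### 2.4 Related Work

DGS control the potential through square-loss regret. This takes a three-point identity for Bregman divergences, a bound on the divergence between consecutive iterates, and the generalized Pythagorean theorem (their Lemma 25). They then bound the range and the conditional variance of a martingale and derive two consequences of a Freedman-type inequality (Lemmas 22 and 23). Finally, they telescope the potential once for the regret and once for the confidence intervals, with a union bound over time (Lemmas 4 and 7). Here Lemma 2 and inequality (4) do all of this work. Our last two paragraphs, on regret and queries, condense their sign and counting arguments.

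We know of no later proof written for this same algorithm and statement. Orabona and Cesa-Bianchi (2011) analyze a modified sampler that does not need to know $\|\mathbf u\|$. Gentile and Orabona (2012) use the same projected update for multilabel prediction. Sekhari et al. (2023) obtain bounds for general function classes with a different query rule, using an online regression oracle and the eluder dimension.

The closest competitor is the proof one gets by replacing the Freedman step of DGS with the exponential supermartingale used in online-to-confidence-set conversions. Our probabilistic step is that one, and we claim no novelty for it. The replacement leaves the three parts of their Lemma 25 in place, along with a remainder $r_t(y_t-p_t)^2$ that must be controlled by clipping. Lemma 2 removes this layer as well. Identity (3) handles the projection and the update in one expansion, and centering at $q_t$ turns the remainder into $r_ty_t^2=r_t$. Without clipping, Lemma 2 is equivalent to the one-round inequality behind the Vovk–Azoury–Warmuth regret bound. Here it serves an algorithm that never computes that forecast.

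One might instead quote the self-normalized bound of Abbasi-Yadkori et al. (2011), but this does not directly give the theorem. After a projection, $\mathbf w_t$ is no longer the ridge estimator. Moreover, bounding regret by confidence widths alone leads to the sum in (6), and so to $\log^2|A_T|$ in place of $\log|A_T|$. The second term on the left of (4) avoids this loss.

## 3. The Multiple Teacher Case

There are now $K$ teachers, with vectors $\|\mathbf u_j\|\le1$, and a tolerance $\tau\ge0$. We suppress the round index where possible. Given the past and $\mathbf x$, the label of teacher $j$ has mean $\Delta_j=\mathbf u_j^\top\mathbf x$. A subscript $S$ denotes an average over a set $S$ of teachers, and such sets are always taken to be nonempty. Put

$$
m=\max_j|\Delta_j|,\qquad g_j=|\Delta_j|-m+\tau,\qquad C(\gamma)=\{j:g_j\ge\gamma\}.
$$

The confident teachers form the set $C=C(0)$, and the label to be predicted has mean $\Delta=\Delta_C$. We define $R_T$ and $T_\varepsilon$ from this $\Delta$ as before, and $N_T$ counts all labels bought.

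Call a round *stable* if $\operatorname{sgn}(\Delta)\,\Delta_S>\varepsilon$ whenever $C(\varepsilon)\subseteq S\subseteq C(-\varepsilon)$. Let $T'_\varepsilon$ count the rounds up to $T$ that have $|\Delta|>\varepsilon$ and are not stable. Let $T''_\varepsilon$ count the same rounds with weights $|C(-\varepsilon)|/K$. These are the hardness measures of DGS, in whose notation $C(\varepsilon)=H_{\varepsilon,t}$ and $C(-\varepsilon)=H_{\varepsilon,t}\cup B_{\varepsilon,t}$.

### 3.1 Algorithm, Both Versions

For each teacher $j$, keep a copy of the state of Algorithm 1 with parameter $\delta/K$, and update it whenever $j$ is queried. This supplies $\hat\Delta_j$, $\theta_j$ and $A_{j,t}$. Let teacher $k$ attain $\hat m=\max_j|\hat\Delta_j|$, put $\hat g_j=|\hat\Delta_j|-\hat m+\tau$, and define

$$
\hat C=\{j:\hat g_j\ge-\theta_j-\theta_k\},\qquad\bar\theta=\max_{j\in\hat C}\theta_j,\qquad\hat H=\{j:\hat g_j\ge\theta_j+\bar\theta\}\subseteq\hat C.
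$$

The learner predicts $\hat y=\operatorname{sgn}\hat\Delta_{\hat C}$. It sets $Z=0$ and queries nobody if

$$
\hat y\,\hat\Delta_S>\theta_S\qquad\text{whenever }\hat H\subseteq S\subseteq\hat C. \tag{7}
$$

Otherwise $Z=1$. The *first version* then queries every teacher, so that its $K$ matrices coincide and so do its $K$ thresholds. The *second version* queries only the teachers in $\hat C$. These are Algorithms 2 and 3 of DGS.

### 3.2 Analysis, Both Versions

Let $\Gamma_j=\log|A_{j,T}|\,\big(1+4\log|A_{j,T}|+36\log(KT/\delta)\big)$. Set $\Gamma=\Gamma_1$ for the first version and $\Gamma=\sum_j\Gamma_j$ for the second. For $T\ge3$ these are $O(d^2\log^2(KT/\delta))$ and $O(Kd^2\log^2(KT/\delta))$ respectively. The next statement therefore gives Theorems 12 and 17 of DGS.

**Theorem 4** *For either version, with probability at least $1-\delta$, for all $T\ge1$ and all $\varepsilon>0$,*

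$$
R_T\le\varepsilon T_\varepsilon+T'_\varepsilon+\frac{32\Gamma}{\varepsilon^2},\qquad N_T\le K\Big(T_\varepsilon+T'_\varepsilon+\frac{32\Gamma}{\varepsilon^2}\Big).
$$

*For the second version, $T'_\varepsilon$ may be replaced by $T''_\varepsilon$ in the bound on $N_T$.*

**Proof** The proofs of (5) and (6) require only that each query be decided before the label is seen. We apply them to each teacher, with $\mathcal F_t$ containing the past labels of all teachers. With probability at least $1-\delta$, we obtain $|\hat\Delta_j-\Delta_j|\le\theta_j$ for every teacher and round. Averaging gives $|\hat\Delta_S-\Delta_S|\le\theta_S$ for every $S$.

Since $\hat m\le m+\theta_k$, we have $\hat g_j\ge g_j-\theta_j-\theta_k$, and so $C\subseteq\hat C$. The maximizers defining $m$ and $\hat m$ therefore both lie in $\hat C$, which gives $|\hat m-m|\le\bar\theta$. Hence $|\hat g_j-g_j|\le\theta_j+\bar\theta\le2\bar\theta$ for $j\in\hat C$. Comparing this with the definitions of the sets,

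$$
\hat H\subseteq C\subseteq\hat C,\qquad\text{and}\qquad C(\varepsilon)\subseteq\hat H\subseteq\hat C\subseteq C(-\varepsilon)\quad\text{if }4\bar\theta\le\varepsilon. \tag{8}
$$

If $Z=0$, then (7) with $S=C$ gives $\hat y\Delta\ge\hat y\hat\Delta_C-\theta_C>0$. So only query rounds incur regret.

Suppose next that the round is stable and $4\bar\theta\le\varepsilon$. By (8), every $S$ in (7) satisfies $\operatorname{sgn}(\Delta)\,\hat\Delta_S>\varepsilon-\theta_S\ge\theta_S$. The choice $S=\hat C$ shows that $\hat y=\operatorname{sgn}\Delta$, so (7) holds and $Z=0$.

Consequently, each query round is of at least one of three kinds.

- It is counted by $T_\varepsilon$. It then costs at most $\varepsilon$ in regret and $K$ labels.
- It is counted by $T'_\varepsilon$ and has $4\bar\theta\le\varepsilon$. It then costs at most $1$ in regret and $K$ labels. By (8), the second version buys at most $|C(-\varepsilon)|$ labels.
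- It has $4\bar\theta>\varepsilon$. It then costs at most $1$ in regret and $K$ labels.

On a query round, $\bar\theta$ is the threshold of a queried teacher, so (6) gives $\sum_{t\le T}Z_t\bar\theta_t^2\le2\Gamma$. There are thus at most $32\Gamma/\varepsilon^2$ query rounds of the third kind. Adding the costs proves the theorem. $\blacksquare$

## 4. Conclusions and Open Questions

The guarantees of the DGS selective sampler follow from inequality (4), which bounds the estimation error and the cumulative prediction error together. The argument sharpens the regret bound and shows that the algorithm needs neither its projection step nor the $\log t$ term in its threshold.

The query bound is still quadratic in $\log|A_T|$, with one factor coming from the threshold and one from (2). Our proof does not address whether a different query rule could remove one of them. It would also be interesting to find an equally short argument for logistic noise, where the exact cancellation in Lemma 2 is not available.

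## Appendix A.

For completeness we prove the one probabilistic fact used above. It combines the lemma of Hoeffding (1963) with the inequality of Ville (1939).

**Lemma 5** *Let $(\mathcal F_t)$ be a filtration. Let $y_t\in\{-1,+1\}$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[y_t\mid\mathcal F_t]=\Delta_t$, and let $\lambda_t$ be real and $\mathcal F_t$-measurable. For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T\Big(\lambda_t(y_t-\Delta_t)-\frac{\lambda_t^2}{2}\Big)\le\log(1/\delta)\qquad\text{for all }T\ge0.
$$

**Proof** The function $\psi(\lambda)=\log\mathbb E[e^{\lambda y_t}\mid\mathcal F_t]=\log(\cosh\lambda+\Delta_t\sinh\lambda)$ satisfies $\psi(0)=0$, $\psi'(0)=\Delta_t$ and $\psi''=1-(\psi')^2\le1$. Thus $\psi(\lambda)\le\lambda\Delta_t+\lambda^2/2$. The exponential $M_T$ of the displayed sum is therefore a nonnegative supermartingale with respect to $(\mathcal F_{T+1})$, and $M_0=1$.

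Let $\nu$ be the first $T$ with $M_T>1/\delta$. Then $P(\nu\le T)\le\delta\,\mathbb E[M_{\min(\nu,T)}]\le\delta$. Letting $T\to\infty$ finishes the proof. $\blacksquare$
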